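# SHARP CONVEX RATES FOR UNPROJECTED ADAM WITH DYNAMIC DECAY $1-\beta_t\sim c/(t\log^p t)$

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

AdamE and several earlier variants of Adam let the second-moment decay rate $\beta_t$ tend to one, which makes the effective step sizes monotone. Their convex guarantees use a projection or assume bounded iterates. We determine the worst-case regret when neither is available. The setting is a fixed convex objective, stochastic subgradients with coordinates bounded by $G$, step size $\lambda/\sqrt t$, a fixed stabilizer $\varepsilon>0$, and dimension at most $\log^2T$. We treat regular schedules with $1-\beta_t\sim c/(t\log^pt)$ whose momentum has a limit below one. For $p=0$ the regret is $T^{1-\gamma/2+o(1)}$, where $\gamma^2$ is the best constant in an explicit weighted Hardy inequality. For AdamE and small $\varepsilon/G$, the exponent is about $1-2\sqrt{\varepsilon/(\pi G)}$, so the regret is almost linear. For $0<p<3/2$ the regret is $\sqrt T\exp(\Theta(\log^{1-2p/3}T))$, and we identify the leading constant. It is $\sqrt T$ up to logarithmic factors exactly when $p\ge3/2$. The lower bounds hold with exact gradients, on piecewise-linear objectives that depend on $T$.

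## 1 INTRODUCTION

Adam (Kingma & Ba, 2015) divides each coordinate of its step by the root of a moving average of squared gradients. Reddi et al. (2018) showed that it can fail on convex problems when the decay rate of that average is fixed. One remedy keeps the update and lets the rate depend on time. A recent example is AdamE (Anonymous, 2027), which sets $\alpha_t=1-\beta_t=t/(1+t^2)$ in Algorithm 1. This makes $t\,s_t$ nondecreasing, and its authors credit this monotonicity with restoring near-optimal regret.

**Algorithm 1** Adam with dynamic decay rates (all operations are coordinatewise)

**Input:** $\theta_0\in\mathbb R^n$, $\lambda>0$, $\varepsilon>0$, schedules $\alpha_t,\beta_t$.
**Initialize:** $d_0=s_0=0$, $\lambda_t=\lambda/\sqrt t$.
**for** $t=1,\dots,T$ **do**
 obtain a stochastic subgradient $g_t$ at $\theta_{t-1}$;
 $d_t=\alpha_td_{t-1}+(1-\alpha_t)g_t$;
 $s_t=\beta_ts_{t-1}+(1-\beta_t)g_t^2$;
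 $\theta_t=\theta_{t-1}-\lambda_t\,d_t/(\sqrt{s_t}+\varepsilon)$.
**end for**

The regret theorem for AdamE uses these step sizes, and it assumes that the iterates stay within a fixed distance of one another. Nothing in the algorithm enforces this. Stochastic gradient descent needs no such assumption on a fixed convex objective, because it always measures the distance to a minimizer in the same norm. Adam changes its norm whenever it updates $s_t$, and $\beta_t$ sets the speed of that change. So we ask: *how quickly may the second moment forget if the algorithm, with no projection, is to converge at the optimal rate?*

We answer this for the regular schedules $1-\beta_t\sim c/(t\log^pt)$ defined in Section 3, with bounded subgradients and fixed $\varepsilon>0$. There are three contributions.

- **The exact exponent of AdamE.** For $p=0$, a one-dimensional eigenvalue problem gives the worst-case regret exponent. It exceeds $1/2$ for every $c>0$. For AdamE with $G=1$ and its default $\varepsilon=10^{-8}$, it is about $0.99989$.
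- **The threshold for near-optimal regret.** Every $p>0$ restores the exponent $1/2$, with no change to the update. An overhead of only logarithmic factors requires $p\ge3/2$. Between these values we find the overhead up to a factor $1+o(1)$ in its logarithm.
- **Matching proofs.** The upper bound is polynomial in the dimension and allows any bounded unbiased noise (Theorem 2). The lower bound needs no noise, has polylogarithmic dimension, and holds at every iterate (Theorem 3). Both come from the same eigenfunction.

## 2 RELATED WORK

**Dynamic decay rates.** AdamNC (Reddi et al., 2018) and the RMSProp variant of Mukkamala & Hein (2017) take $1-\beta_t$ of order $1/t$. NosAdam (Huang et al., 2019) gives more weight to early gradients and includes a schedule of order $1/(t\log t)$. Their convex guarantees are for bounded domains. Zou et al. (2019) and Défossez et al. (2022) need no bounded domain, but they bound gradient norms of smooth objectives. A small gradient does not imply a small convex error when the iterate is far from every minimizer.

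**Guarantees on unbounded domains.** Traoré & Pauwels (2021) and Liu et al. (2023) analyze coordinatewise AdaGrad with exact gradients on smooth objectives. Liu et al. (2023) and Attia & Koren (2023) obtain stochastic convex rates for its scalar version. The recent coordinatewise bound of Ou & Wang (2026, Theorem 3.14) still uses a bound on the iterates.

**Negative results.** Orabona & Pál (2018) show that mirror descent with varying steps can have linear regret on unbounded domains. Their losses change adversarially, as do those in the counterexamples for projected Adam of Reddi et al. (2018) and Heilman & Mohanty (2026). Besançon & Le (2026) make diagonal AdaGrad diverge on a fixed convex function under generalized smoothness, which permits unbounded gradients. Here the objective is fixed and Lipschitz, and the upper and lower bounds match.

**Borrowed techniques.** Removing momentum through an auxiliary sequence is standard (Ghadimi et al., 2015). So is building a convex function from a prescribed trajectory (Taylor et al., 2017). The passage from a positive eigenfunction to a Riccati equation is classical Sturm–Liouville theory.

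## 3 MAIN RESULT AND PARTICULAR SCHEDULES

### 3.1 The Worst-Case Regret

Fix $\varepsilon,G,D,\lambda>0$. A *problem* consists of an objective, a starting point and an oracle with the following properties.

- **(A1)** The function $f:\mathbb R^n\to\mathbb R$ is convex and has a minimizer $\theta_*$ with $\|\theta_0-\theta_*\|_2\le D$. All its subgradients have $\ell_\infty$ norm at most $G$.
- **(A2)** $\|g_t\|_\infty\le G$, and $\bar g_t:=\mathbb E[g_t\mid g_1,\dots,g_{t-1}]\in\partial f(\theta_{t-1})$.

The schedules are deterministic. For some $c>0$ and $p\ge0$ they satisfy:

- **(S1)** $\alpha_t\in[0,1)$, $\alpha_t\to\alpha<1$, $\beta_t\in[0,1]$, and $t(\log t)^p(1-\beta_t)\to c$.
- **(S2)** $|\alpha_{t+1}-\alpha_t|=O(1/t)$ and $|\beta_{t+1}-\beta_t|=O(1/t^2)$.

The regret is $R(T)=\sum_{t=1}^T\mathbb E[f(\theta_{t-1})-f(\theta_*)]$. Let $R^*(T)$ be its supremum over problems of dimension $n\le\log^2T$. With $u_+=\max(u,0)$, put
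$$a(u)=\varepsilon+G\sqrt{1-e^{-2cu_+}}.$$
Define $\gamma,K_*\ge0$ by the following extrema over nonzero $X\in H^1(\mathbb R)$:
$$\gamma^2=\inf_X\frac{\int a\,(2X'+X)^2}{\int aX^2},\qquad K_*^2=\sup_X\frac{\int_0^\infty u^{-1/2}X^2-4\int X'^2}{\int X^2}.\tag{1}$$
Integrals without limits are over $\mathbb R$. The number $K_*$ is a positive absolute constant.

**Theorem 1** (Worst-case regret). *Assume (S1) and (S2). As $T\to\infty$, the following hold.*

*(i) If $p=0$, then $0<\gamma<1$ and*
$$R^*(T)=T^{1-\gamma/2+o(1)}.$$
*With $I_c=\int_0^1\sqrt{1-x^{2c}}\,dx$, we have $\gamma\le2\sqrt{\varepsilon/(GI_c)}$. For fixed $c$, the ratio of the two sides is $1+O(\varepsilon/G)$ as $\varepsilon/G\to0$.*

*(ii) If $0<p<3/2$, then*
$$R^*(T)=\sqrt T\,\exp\!\left[(1+o(1))\,\frac{K_*^2}{4}\Big(\frac{2cG^2}{\varepsilon^2}\Big)^{2/3}\frac{(\log T)^{1-2p/3}}{1-2p/3}\right].$$

*(iii) If $p\ge3/2$, then $\Omega(\sqrt T)\le R^*(T)\le\sqrt T(\log T)^{O(1)}$.*

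### 3.2 Results on Particular Schedules

| Schedule | $1-\beta_t$ | $R^*(T)$ |
|---|---|---|
| AdamE | $t/(1+t^2)$ | $T^{1-\gamma/2+o(1)}$, with $\gamma/2\approx2\sqrt{\varepsilon/(\pi G)}$ for small $\varepsilon/G$ |
| Harmonic weights | $1/(t\sum_{j\le t}j^{-1})$ | $\sqrt T\exp(\Theta(\log^{1/3}T))$ |
| Threshold | $1/(t\log^{3/2}(et))$ | $\sqrt T(\log T)^{O(1)}$ |

The table has two consequences. *First*, all three schedules satisfy $1-\beta_t\le1/t$, so all three make $t\,s_t$ nondecreasing. Monotonicity therefore does not determine the rate, and the bounded-iterates assumption cannot be dropped from the guarantee for AdamE.

*Second*, every past gradient has a vanishing weight in $s_t$ exactly when $\sum_t(1-\beta_t)=\infty$, which means $p\le1$. Within our class, a schedule that eventually forgets can attain the optimal exponent. It cannot attain $\sqrt T$ up to logarithmic factors.

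## 4 THEORETICAL ANALYSIS

### 4.1 Preliminaries

Write $\delta_t=1-\beta_t$, $\bar\alpha=\sup_t\alpha_t<1$ and $a_{t,i}=\varepsilon+\sqrt{s_{t,i}}$. Unmarked norms are Euclidean or operator norms. The positive constants $C,c_0$ may change from line to line. They may depend on $\varepsilon,G,D,\lambda$, the schedules and fixed accuracy parameters, but not on $n$, $f$ or $T$.

To treat the cases together, define
$$(k_t,\rho_*)=\begin{cases}\big(1,\ \tfrac{1-\gamma}2\big),&p=0,\\[2pt] \Big(\big(\tfrac{2cG^2}{\varepsilon^2\log^pt}\big)^{1/3},\ \tfrac{K_*^2}4\Big),&p>0,\end{cases}\qquad\quad \Xi(T)=\rho_*\sum_{t=2}^T\frac{k_t^2}t .$$
Besides textbook facts, we use one imported result.

**Lemma 1** (Prékopa, 1973). *The convolution of two integrable log-concave functions is log-concave.*

### 4.2 Analysis of the Dynamic Decay Rates

Measure time by $\tau=\frac12\log t$. Suppose a coordinate has had zero gradients and now starts receiving gradients of size $G$. If $p=0$, its denominator a time $u$ later is asymptotically $a(u)$. If $p>0$, its denominator a time $u/k_t$ later is about $\varepsilon(1+k_t\sqrt u)$. These are the fastest increases the schedule allows, and they lead to the two problems in (1).

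Put $(m,W)=(a,a')$ if $p=0$, and $(m,W)=(1,\frac1{2\sqrt u}\mathbf 1_{u>0})$ if $p>0$. Let
$$K^2=\sup_X\frac{2\int WX^2-4\int mX'^2}{\int mX^2}.\tag{2}$$
Then $K=K_*$ for $p>0$. For $p=0$, integration by parts gives $K^2=1-\gamma^2$.

**Lemma 2** (Ground state). *We have $0<K<\infty$, and $K<1$ if $p=0$. The supremum (2) is attained by a positive $X\in C^1$ with $4(mX')'+2WX=K^2mX$. The function $r=2X'/X$ equals $K$ on $(-\infty,0]$, has $r'<0$ on $(0,\infty)$, tends to $-K$, and satisfies*
$$(mr)'+W=\tfrac m2(K^2-r^2).\tag{3}$$

The ground state provides a norm that changes slowly enough for a potential argument. Define
$$\mathcal B_\gamma(a,\phi)=\frac{(1-\gamma^2)a}2-\frac{(\phi-a)^2}{2a}.$$
Expanding both sides shows that, for all $a>0$ and all real $\gamma,\phi,H,y$,
$$\gamma Hy-\frac{(H+\phi y)H}a+\frac{\mathcal B_\gamma(a,\phi)-(1-\gamma)\phi}2\,y^2=-\frac1a\Big(H-\frac{\gamma a-\phi}2\,y\Big)^2.\tag{4}$$

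**Lemma 3** (Weights). *Suppose $0\le p\le3/2$, $\limsup_t t(\log t)^p\delta_t\le c$, and $\|g_t\|_\infty\le G$ for all $t$. For large $t$ there are numbers $\gamma_t\in(0,1)$ with $1-\gamma_t=(2\rho_*+o(1))k_t^2$, and weights $\phi_{t,i}\in[\varepsilon,C]$ with $|\phi_{t,i}-a_{t,i}|\le Ck_t$, such that*
$$\phi_{t,i}-\phi_{t-1,i}\le\frac1{2t}\Big[\mathcal B_{\gamma_t}(a_{t-1,i},\phi_{t-1,i})+o(k_t^2)\Big].$$
*All bounds are uniform over coordinates and gradient sequences.*

Appendix A proves both lemmas and the estimate for $\gamma$ in Theorem 1.

## 5 CONVERGENCE ANALYSIS: THE UPPER BOUND

**Theorem 2** (Regret without bounded iterates). *Let $0\le p\le3/2$. Assume (A1), (A2) and (S1), where the last condition of (S1) may be weakened to $\limsup_t t(\log t)^p\delta_t\le c$. For every $\xi>0$ there is $C$ such that, in every dimension $n$ and for every $T\ge2$,*
$$R(T)\le C\,n^2\sqrt T\,(\log T)^4\,e^{(1+\xi)\Xi(T)}.$$

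The proof, in Appendix B, compares the iterates with a proximal sequence $y_t$. The potential is essentially $2\lambda\sqrt t\,(f(y_t)-f(\theta_*))+\frac12\sum_i\phi_{t,i}(y_{t,i}-\theta_{*,i})^2$. Identity (4) bounds its growth.

## 6 CONVERGENCE ANALYSIS: THE LOWER BOUND

**Theorem 3** (Matching instances). *Assume (S1) and (S2) with $0\le p<3/2$, and let $\xi>0$. For every sufficiently large $T$ there are a piecewise-linear $f$ and a point $\theta_0$ satisfying (A1), in dimension $O(\log^{3/2}T)$, with the following properties. The function $f$ is differentiable at the iterates $\theta_0,\dots,\theta_{T-1}$ of Algorithm 1 run with exact gradients, and*
$$\min_{0\le t<T}f(\theta_t)-f(\theta_*)\ \ge\ T^{-1/2}e^{(1-\xi)\Xi(T)}.$$

The iterates form a wave that travels through the coordinates, with nearly the shape of the ground state. Ahead of the wave, denominators are small and coordinates move away from the minimizer. Behind it, oscillation across a kink raises the denominators as fast as the schedule permits, so coordinates return slowly. Log-concavity of the ground state makes this motion compatible with a convex objective. The proof is in Appendices C and D.

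**Proof of Theorem 1.** For $p<3/2$ we have $\log\log T=o(\Xi(T))$. Theorems 2 and 3 then give $R^*(T)=\sqrt T e^{(1+o(1))\Xi(T)}$. Evaluating $\Xi$ gives the rates in (i) and (ii).

For $p\ge3/2$, apply Theorem 2 with exponent $3/2$, for which $\Xi(T)=O(\log\log T)$. For the lower bound take $f(\theta)=G|\theta|$ with subgradients $\pm G$. Then $|d_t|+|d_{t-1}|\ge(1-\bar\alpha)G$. Hence one of $\theta_{t-2},\theta_{t-1},\theta_t$ has absolute value at least $c_0/\sqrt t$, and summing proves (iii). ∎

## 7 CONCLUSION

For regular schedules $1-\beta_t\sim c/(t\log^pt)$, a single ground state determines the worst-case convex behavior of unprojected Adam. AdamE does converge, but with an exponent of order $\sqrt{\varepsilon/G}$ when $\varepsilon/G$ is small. Any positive power of the logarithm in the schedule restores the optimal exponent. The power $3/2$ is necessary and sufficient for a polylogarithmic overhead.

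These are asymptotic worst-case results for step size $\lambda/\sqrt t$ and fixed $\varepsilon$. The hard objectives are nonsmooth and depend on the horizon, and the asymptotics begin very late when $\varepsilon/G$ is small. We make no claim about typical training runs or about the optimality of irregular schedules.

## APPENDIX A: THE GROUND STATE AND THE WEIGHTS

### A.1 Proof of Lemma 2

The function $W$ is nonnegative, locally integrable, and tends to zero at infinity. Hence $\int WX^2\le C\|X\|_2(\|X\|_2+\|X'\|_2)$, and $X\mapsto\int WX^2$ is weakly sequentially continuous on $H^1$. In particular (2) is finite. The test function $e^{-b|u|}$ with small $b>0$ shows that it is positive.

A maximizing sequence with $\int mX^2=1$ is bounded in $H^1$. A weak limit has numerator at least $K^2$ and denominator at most one, so it is a maximizer. Replace it by its absolute value. The Euler–Lagrange equation is the stated equation, and it gives $X\in C^1$. A zero of $X\ge0$ would be a double zero and would force $X\equiv0$. So $X>0$.

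On $u\le0$ the only square-integrable solution is $X(0)e^{Ku/2}$. If $p=0$, then $2X'+X\not\equiv0$, so $\gamma>0$ and $K<1$. Substitution gives (3). On $(0,\infty)$ it reads
$$r'=\tfrac12(K^2-r^2)-(1+\iota r)V,\qquad V=W/m,$$
where $\iota=1$ if $p=0$ and $\iota=0$ otherwise. In both cases $V(0^+)=\infty$, $V'<0$ and $V(\infty)=0$. For $p=0$ this uses the concavity of $a$ on $(0,\infty)$.

We have $r'<0$ near $0^+$ and wherever $r=\pm K$. Thus $r<K$ on $(0,\infty)$. Suppose $r$ reaches $-K$. It then falls below some $-K_1<-K$ with $\iota K_1<1$, and it cannot return to that level. For large $u$ this gives $r'\le-c_0r^2$, so $r$ blows up in finite time. This contradicts $X>0$. Hence $|r|<K$ on $(0,\infty)$.

At a zero of $r'$ we have $r''=-(1+\iota r)V'>0$. So if $r'$ ever vanishes, it is positive afterwards. In either case $r$ is eventually monotone, and the equation forces its limit to be $\pm K$. An increasing $r$ would tend to $K$, contradicting $X\in L^2$. Therefore $r'<0$ and $r\to-K$. ∎

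### A.2 The Estimate for $\gamma$

Let $p=0$. The test function $e^{-|u|/2}$ in (1) gives $\gamma^2\le4\varepsilon/(2\varepsilon+GI_c)$.

Put $\varphi=a(1+r)$. By (3),
$$\varphi'=\tfrac a2(K^2-r^2)=\mathcal B_\gamma(a,\varphi)=\varphi-\frac{\gamma^2a}2-\frac{\varphi^2}{2a}.\tag{5}$$
So $\varphi$ increases from $\varepsilon(1+K)$ to $(1-K)(\varepsilon+G)\le\gamma^2(\varepsilon+G)=O(\varepsilon)$. Multiplying (5) by $e^{-u}$ and integrating over $(0,\infty)$ gives
$$\varepsilon(1+K)=\frac{\gamma^2}2(\varepsilon+GI_c)+\int_0^\infty e^{-u}\frac{\varphi^2}{2a}\,du.$$
The last integral is $O(\varepsilon^2/G)$, and $1+K=2-O(\varepsilon/G)$. Here the implied constants depend only on $c$. Hence $\gamma^2=\frac{4\varepsilon}{GI_c}(1+O(\varepsilon/G))$. ∎

### A.3 Proof of Lemma 3

We drop the index $i$.

*Case $p=0$.* Define $u_t\in[0,\infty]$ by $a(u_t)=a_t$. Set $\phi_t=\varphi(u_t)$ and $\gamma_t=\gamma$. Since $G^2-s_t\ge\beta_t(G^2-s_{t-1})$,
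$$u_t\le u_{t-1}+\frac{\log(1/\beta_t)}{2c}\le u_{t-1}+\frac{1+o(1)}{2t}.$$
By (5), $\varphi'$ is nonnegative and uniformly continuous, with limit zero at infinity. The claim follows from (5).

*Case $p>0$.* Let $\Psi(u)=\sqrt u+r(u)$. By (3), $\Psi'=\frac12(K^2-r^2)$ is nonnegative, bounded and uniformly continuous. Also $\Psi\ge\Psi(0)=K$. Set $\gamma_t^2=1-K^2k_{t-1}^2$ and
$$\phi_t=a_t+\varepsilon k_t\,r\Big(\frac{s_t}{\varepsilon^2k_t^2}\Big)=\varepsilon+\varepsilon k_t\,\Psi\Big(\frac{s_t}{\varepsilon^2k_t^2}\Big).$$

First replace $s_{t-1}$ by $s_t$, keeping $k=k_{t-1}$. The argument of $\Psi$ increases by at most $\delta_tG^2/(\varepsilon k)^2\le(1+o(1))k/(2t)$. With $r$ evaluated at the old argument, the weight increases by at most
$$\frac1{2t}\Big[\frac{\varepsilon k^2}2(K^2-r^2)+o(k^2)\Big]\le\frac1{2t}\Big[\mathcal B_{\gamma_t}(a_{t-1},\phi_{t-1})+o(k^2)\Big].$$
The inequality holds because $a_{t-1}\ge\varepsilon$.

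Next replace $k_{t-1}$ by $k_t$. This does not decrease the argument, so it does not increase $r$. The weight thus increases by at most $\varepsilon K(k_{t-1}-k_t)=O(k_t/(t\log t))=o(k_t^2/t)$. ∎

## APPENDIX B: PROOF OF THEOREM 2

Assume $\theta_*=0$ and $f(0)=0$. Let $A_t=\operatorname{diag}(a_{t,i})$ and $\nu_t=\min\{1,\|A_t-A_{t-1}\|/\varepsilon\}$. Then $(1-\nu_t)^2A_t\preceq A_{t-1}$.

**Step 1: variation of the denominators.** We show that, on every sample path,
$$\sum_{t\le T}t\,\nu_t^2\le Cn\log T.\tag{6}$$
Fix a coordinate and recall that $\delta_t\le C/t$. If $s_t\le s_{t-1}$, then $t(\sqrt{s_t}-\sqrt{s_{t-1}})^2\le t\delta_t^2G^2\le C/t$. If $s_t>s_{t-1}$, then $s_t-s_{t-1}\le C/t$, and
$$t(\sqrt{s_t}-\sqrt{s_{t-1}})^2\le(s_t-s_{t-1})\min\{T,C/s_t\}\le C\log\frac{s_t+1/T}{s_{t-1}+1/T}.$$
The sequence $\log(s_t+1/T)$ lies in an interval of length $\log(1+G^2T)$. Its decrease at step $t$ is at most the smaller of that length and $\log(1/\beta_t)$. So its decreases sum to $O(\log T)$, and therefore so do its increases. Summing over coordinates proves (6).

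**Step 2: removing momentum.** Let
$$\mu_t=\sum_{j>t}\lambda_j\alpha_{t+1}\cdots\alpha_j,\qquad\eta_t=(1-\alpha_t)(\lambda_t+\mu_t),\qquad z_t=\theta_t-\mu_tA_t^{-1}d_t.$$
Since $\mu_{t-1}=\alpha_t(\lambda_t+\mu_t)$,
$$z_t=z_{t-1}-\eta_tA_{t-1}^{-1}g_t+e_t,\qquad e_t=(\lambda_t+\mu_t)(A_{t-1}^{-1}-A_t^{-1})d_t.$$
Here $\|e_t\|\le C\sqrt n\,\nu_t$. By (S1), $\eta_t>0$ and $\eta_t/\lambda_t\to1$. Put $L_t=\sum_{j\le t}\eta_j$ and $\sigma_t=\eta_t/L_t$. Then $\sigma_t=(1+o(1))/(2t)$.

**Step 3: a proximal comparison sequence.** Let $\omega_0=0$. For $t\ge1$ define
$$y_t=z_{t-1}-\omega_{t-1}-\eta_tA_{t-1}^{-1}h_t,\qquad h_t\in\partial f(y_t),$$
$$\tilde\omega_t=\omega_{t-1}-\eta_tA_{t-1}^{-1}(g_t-h_t),\qquad\omega_t=(1-\nu_t)\tilde\omega_t.$$
The first line is a proximal step. It determines $y_t$ and $h_t$ uniquely from $g_1,\dots,g_{t-1}$. Substitution gives, for $t\ge2$,
$$y_t-y_{t-1}=v_{t-1}-\eta_tA_{t-1}^{-1}h_t,\qquad v_t:=e_t+\nu_t\tilde\omega_t.\tag{7}$$
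Also $\|\omega_{t-1}-(\theta_{t-1}-y_t)\|\le C\sqrt{n/t}$.

Let $E_0=0$, $E_t=\tilde\omega_t^\top A_{t-1}\tilde\omega_t$ and $\Lambda_t=\langle\bar g_t-h_t,\theta_{t-1}-y_t\rangle$. Convexity gives $\Lambda_t\ge0$. The choice of $\nu_t$ gives $\omega_t^\top A_t\omega_t\le E_t$. Expanding the square,
$$E_t+2\eta_t\Lambda_t\le E_{t-1}+Cn/t-2\eta_t\langle g_t-\bar g_t,\omega_{t-1}\rangle.$$
The last term is a martingale difference, so $\mathbb EE_t\le Cn\log T$ for $t\le T$. The martingale then has second moment at most $C\sum_{t\le T}(n/t)\,n\log T\le Cn^2\log^2T$. Doob's $L^2$ inequality gives
$$\mathbb E\max_{t\le T}E_t+\mathbb E\sum_{t\le T}\eta_t\Lambda_t\le Cn\log T.\tag{8}$$
Since $\|v_t\|^2\le C\nu_t^2(n+E_t)$, (6) and (8) imply
$$\mathbb E\sum_{t\le T}t\|v_t\|^2\le Cn^2\log^2T.\tag{9}$$

**Step 4: the potential.** For large $t$ put $\Phi_t=\operatorname{diag}(\phi_{t,i})$, $H_t=L_th_t$ and
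$$U_t=L_tf(y_t)+\tfrac12y_t^\top\Phi_ty_t.$$
By convexity and (7),
$$U_t-U_{t-1}\le\sigma_tL_tf(y_t)+\big\langle(1-\sigma_t)H_t+\Phi_{t-1}y_t,\ v_{t-1}-\sigma_tA_{t-1}^{-1}H_t\big\rangle+\tfrac12y_t^\top(\Phi_t-\Phi_{t-1})y_t.$$
Since $f(y_t)\le\langle h_t,y_t\rangle$, we also have
$$L_tf(y_t)\le\gamma_t\langle H_t,y_t\rangle+(1-\gamma_t)\big(U_t-\tfrac12y_t^\top\Phi_ty_t\big).$$
The bracket in Lemma 3 is $O(k_t^2)$. Multiplying that lemma's inequality by $1-(1-\gamma_t)\sigma_t>0$ therefore gives, in each coordinate,
$$\phi_t-\phi_{t-1}-(1-\gamma_t)\sigma_t\phi_t\le\sigma_t\big[\mathcal B_{\gamma_t}(a_{t-1},\phi_{t-1})-(1-\gamma_t)\phi_{t-1}+o(k_t^2)\big].$$
Combine these three inequalities and apply (4) in each coordinate. This yields
$$U_t-U_{t-1}\le(1-\gamma_t)\sigma_tU_t-\sigma_tZ_t+o(\sigma_t)\big(\|H_t\|^2+k_t^2\|y_t\|^2\big)+C(\|H_t\|+\|y_t\|)\|v_{t-1}\|,$$
where
$$Z_t=\sum_i\frac1{a_{t-1,i}}\Big(H_{t,i}-\frac{\gamma_ta_{t-1,i}-\phi_{t-1,i}}2\,y_{t,i}\Big)^2.$$

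We have $|\gamma_ta_{t-1,i}-\phi_{t-1,i}|\le Ck_t$ and $U_t\ge\varepsilon\|y_t\|^2/2$. Hence
$$Z_t+\xi\rho_*k_t^2U_t\ge c_0\big(\|H_t\|^2+k_t^2\|y_t\|^2\big).$$
This absorbs the $o(\sigma_t)$ term. Apply Young's inequality to the last term, using $k_t^{-2}\le C\log t$. For all $t$ beyond a constant $t_1$ we obtain
$$U_t+c_0\sigma_t\|H_t\|^2\le U_{t-1}+(1+\xi)\rho_*\frac{k_t^2}t\,U_t+Ct\log t\,\|v_{t-1}\|^2.$$
Enlarge $t_1$ so that the coefficient of $U_t$ on the right is at most $1/2$. Deterministically, $U_{t_1}\le Cn$. The discrete Gronwall inequality and (9) now give, for $T>t_1$,
$$\mathbb E\max_{t_1\le t\le T}U_t+\mathbb E\sum_{t_1<t\le T}\sigma_t\|H_t\|^2\le Cn^2(\log T)^3e^{(1+\xi)\Xi(T)}.\tag{10}$$

**Step 5: returning to the iterates.** Convexity gives $f(\theta_{t-1})\le f(y_t)+\Lambda_t+\langle h_t,\theta_{t-1}-y_t\rangle$. Thus, for $t>t_1$,
$$\eta_tf(\theta_{t-1})\le\eta_t\Lambda_t+\sigma_t\big(U_t+\|H_t\|^2+\|\theta_{t-1}-y_t\|^2\big).$$
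We have $\|\theta_{t-1}-y_t\|^2\le C(E_{t-1}+n)$ and $\sum_{t\le T}\sigma_t\le C\log T$. The first $t_1$ terms of the regret total at most $Cn$. Summing, and using (8), (10) and $\eta_t\ge c_0/\sqrt T$, proves the theorem. ∎

## APPENDIX C: THE WAVE PROFILE

For $p=0$, given a function $X$ and $\rho\in(0,1/2)$, define $Y=-a(X'+\rho X)$ and
$$J=\frac1{1-2\rho}\int\frac{Y^2}a,\qquad Q(v)=e^{\rho v}\int Y(u)X(u+v)\,du,$$
$$B(v)=-\int\big(Y'-(1-\rho)Y\big)(u)\,\frac Ya(u+v)\,du,\qquad\mathcal D(v)=Je^{-(1-2\rho)v}-J+Q(0)-Q(v).$$
For $p>0$, define instead
$$J=\varepsilon\int X'^2,\qquad Q(v)=-\varepsilon\int\big(\sqrt{u_+}\,X'(u)+\rho X(u)\big)X(u+v)\,du.$$

**Lemma C.1.** *For every $\rho<\rho_*$ close enough to $\rho_*$, there is a compactly supported $X$ with $0<J<Q(0)$ and the following properties.*

*(a) If $p=0$, then $X,Y\in C^1$. For some $v_0\in(0,1]$, we have $B>0$ on $[-v_0,v_0]$, and $\mathcal D(v)\ge c_0(1+e^{-(1-2\rho)v})$ for $|v|\ge v_0$.*

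*(b) If $p>0$, then $X$ is smooth and log-concave.*

**Proof of (b).** Integration by parts gives
$$4(Q(0)-J)/\varepsilon=2\int WX^2-4\int X'^2-4\rho\int X^2.$$
This is positive for the ground state, since $4\rho<K^2$. It is also continuous on $H^1$. The ground state is log-concave by Lemma 2. Multiply it by $(1-u^2/b^2)_+$ with $b$ large, and convolve with a narrow, smooth, compactly supported log-concave density. Lemma 1 completes the proof.

**Proof of (a).** Differentiation gives
$$\mathcal D(0)=\mathcal D'(0)=0,\qquad\mathcal D''+(1-2\rho)\mathcal D'=e^{\rho v}B(v).\tag{11}$$
First let $X$ be the ground state. For every $\rho$,
$$(1-2\rho)(J-Q(0))=\int a(X'+\rho X)(X'+(1-\rho)X)=\frac{\gamma^2-(1-2\rho)^2}4\int aX^2.\tag{12}$$

*The value $\rho=\rho_*$.* Here $J=Q(0)$ and $\rho(1-\rho)=K^2/4$. The Euler–Lagrange equation gives $Y'-(1-\rho)Y=\frac\gamma2(aX^2)'/X$. Therefore
$$\begin{aligned}e^{-(1-\rho)v}\big(e^{\gamma v}\mathcal D(v)\big)'&=\frac\gamma2\int(aX^2)'(u)\,\frac{X(u+v)}{X(u)}\,du\\&=\frac\gamma4\int a(u)X(u)X(u+v)\big(r(u)-r(u+v)\big)\,du.\end{aligned}$$
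By Lemma 2 this has the sign of $v$. So $\mathcal D(v)>0$ for $v\ne0$. Divide by $v$ and let $v\downarrow0$. Fatou's lemma and (11) give $B(0)\ge\frac\gamma4\int aX^2|r'|>0$. Fix $v_0\le1$ with $B>0$ on $[-v_0,v_0]$.

*Lowering $\rho$, with $X$ fixed.* We first show that $Q(v)\le0$ for large $v$, uniformly in $\rho\in(0,1/2)$. On $u\le0$ we have $Y(u)\le-\frac{\varepsilon K}2X(0)e^{Ku/2}$. Moreover $X(u+v)/X(v)\to e^{-Ku/2}$ as $v\to\infty$. By Fatou's lemma,
$$\frac1{X(v)}\int_{-\infty}^0Y(u)X(u+v)\,du\to-\infty.$$
The corresponding expression over $u>0$ is at most $\|Y\|_1$ once $r(v)<0$. This proves the claim.

Now let $\rho<\rho_*$ be close to $\rho_*$. By (12), $J<Q(0)$. There is a $v_1$, independent of $\rho$, with two properties. For $v\ge v_1$ we have $Q(v)\le0$. For $v\le-v_1$ we have $|Q(v)|\le\|X\|_2\|Y\|_2\le\frac12Je^{-(1-2\rho)v}$. This gives the required bound on $\mathcal D$ for $|v|\ge v_1$. The bound for $v_0\le|v|\le v_1$, and the positivity of $B$ on $[-v_0,v_0]$, follow by continuity in $\rho$.

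*Compact support.* Since $1-\gamma<\sqrt{1-\gamma^2}$, we can fix $\varkappa\in(\rho,K/2)$. Consider the space of $Y$ with
$$\|Y\|_*=\int e^{\varkappa|u|}(|Y|+|Y'|)<\infty,\qquad\int e^{\rho u}\,Y/a=0.$$
Our $Y$ belongs to it. Indeed $|Y|+|Y'|\le C(1+a')X$, and $e^{\rho u}Y/a=-(e^{\rho u}X)'$. The constraint is one continuous linear equation, so smooth compactly supported functions are dense in this space.

For any $Y$ in the space, set $X(u)=-e^{-\rho u}\int_{-\infty}^ue^{\rho w}(Y/a)(w)\,dw$. Using the constraint for $u>0$, we get $|X(u)|\le e^{-\varkappa|u|}\|Y\|_*/\varepsilon$. If $Y$ has compact support, so does $X$. These bounds show that $J$, $Q(v)$ and $B(v)$ depend continuously on $Y$, uniformly in $v$. All the required inequalities therefore survive a close enough approximation. ∎

## APPENDIX D: PROOF OF THEOREM 3

We prescribe a gradient sequence, compute the iterates it produces, and then fit a convex function to them. Rescaling $\theta$ and $f$ by the same factor leaves gradients unchanged, so assume $\lambda=1/2$.

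Fix a small $\xi_0>0$, and fix $\rho$ and $X$ as in Lemma C.1. Choose $M$ so that $X$ is supported in $[1-M,M-1]$. All asymptotics are as $T\to\infty$ and are uniform in times and coordinates. The notation $\tilde O$ hides factors $T^{o(1)}$.

### D.1 The Prescribed Gradients

Let $\tau_t=\frac12\log t$, $t_0=\lceil T^{\xi_0}\rceil$ and $I=[\tau_{t_0},\tau_T]$. Let $k(\tau)$ be $k_t$ with $\log t$ replaced by $2\tau$. Put
$$\Delta=(\log T)^{-1/2},\qquad\vartheta(\tau)=\int_{\tau_{t_0}}^\tau k,\qquad S(\tau)=\frac1{\log T}\exp\Big(\rho\int_{\tau_{t_0}}^\tau k^2\Big).$$
On $I$, $k$ has order $(\log T)^{-p/3}$. Since $p<3/2$, we have $\Delta=o(k)$.

The *sites* are the points $w\in\Delta\mathbb Z\cap[-M,\vartheta(\tau_T)+M]$. There are $O(\log^{3/2}T)$ of them. The *window* of $w$ is $\{\tau:|\vartheta(\tau)-w|\le M\}$, which has length $O(1/k)$. Let $N_w$ be the first integer $t$ with $\vartheta(\tau_t)\ge w$, and let $S_w=\sqrt\Delta\,S(\tau_{N_w})$.

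On the window, $t=N_wT^{\pm o(1)}$, $k$ changes by a factor $1+o(1)$, and $\sqrt\Delta\,S$ is within a constant factor of $S_w$. Also
$$N_w\ge T^{\xi_0-o(1)},\qquad c_0(\log T)^{-3/2}\le S_w\le N_w^{1/4}.$$

Define the target path and its gradient by
$$x_w(\tau)=\sqrt\Delta\,S(\tau)X(\vartheta(\tau)-w),\qquad h_w(\tau)=-e^{-\tau}\hat a_w(\tau)\,x_w'(\tau),$$
where
$$\hat a_w=a(\vartheta-w)\ \text{ if }p=0,\qquad\hat a_w=\varepsilon\big(1+k\,b(\vartheta-w)\big)\ \text{ if }p>0.$$
Here $b$ is the moving average of $\sqrt{u_+}$ over intervals of length $k(\tau_T)$. Thus $b-\sqrt{u_+}=o(1)$ and $kb'=o(1)$ uniformly.

We have $x_w'=\sqrt\Delta\,Sk\,(X'+\rho kX)(\vartheta-w)$. For $p=0$ this gives $h_w=\sqrt\Delta\,Se^{-\tau}Y(\vartheta-w)$. In both cases $h_w\in C^1$, and $|h_w|+|h_w'|=O(kS_we^{-\tau})$.

Each site has two coordinates $\theta_w^\pm=y_w\pm z_w$. They start at $y_w=x_w(\tau_{t_0})$ and $z_w=0$. For $t\le T$ we prescribe the gradients $g^\pm_{t,w}=h_{t,w}\pm\zeta_{t,w}$, where
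$$h_{t,w}=h_w(\tau_t)\mathbf 1_{t\ge t_0},\qquad\zeta_{t,w}=G'\operatorname{sign}(z_{t-1,w})\mathbf 1_{t\ge N_w}.$$
Here $\operatorname{sign}0=1$, and $G'=G-\max_{t,w}|h_{t,w}|=G-o(1)$.

### D.2 The Resulting Iterates

Let $q$ be the piecewise-linear path on $I$ with $q(\tau_t)=y_{t-1}$. On $[\tau_t,\tau_{t+1})$ put $\pi=\alpha_{t_0}\cdots\alpha_t$. Then $0\le\pi\le\bar\alpha$ and $\int_I\pi=O(1/t_0)$.

**Lemma D.1.** *For $t<t_0$ we have $y_t=x(\tau_{t_0})$. Moreover,*
$$q_w'=(1-\pi)x_w'+o(k^2S_w)\quad\text{a.e. on the part of the window of $w$ in $I$},\tag{13}$$
$$q_w=x_w+o(kS_w)\quad\text{on all of }I.\tag{14}$$

**Proof.** Fix a site, drop its index where convenient, and put $N=N_w$ and $\mathfrak h=S_w/\sqrt N\le N^{-1/4}$. Then $h_t=\tilde O(\mathfrak h)$. Its increments are $\tilde O(\mathfrak h/N)$, apart from the jump at $t_0$.

Let $\bar h_t,\bar\zeta_t$ be the first-moment averages of $h_t,\zeta_t$. Write $1/(\varepsilon+\sqrt{s_t^\pm})=P_t\pm\tilde P_t$, so that $|\tilde P_t|\le P_t$. The update becomes
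$$y_t-y_{t-1}=-\lambda_t(P_t\bar h_t+\tilde P_t\bar\zeta_t),\qquad z_t-z_{t-1}=-\lambda_t(\tilde P_t\bar h_t+P_t\bar\zeta_t).\tag{15}$$
For $t<\max(t_0,N)$ we have $s_t^+=s_t^-$, so $\tilde P_t=0$. Hence $y$ does not move before $t_0$, and $z$ does not move before $N$.

*The oscillation is small.* Fix $j_0$ with $\bar\alpha^{j_0}\le1/4$. If the last $j_0$ values of $\zeta$ have the same sign, then $\bar\zeta_t$ has that sign and $|\bar\zeta_t|\ge G'/2>|\bar h_t|$. By (15), $z$ then steps in the direction of zero. So each excursion moves away from zero for at most $j_0+1$ steps, and
$$|z_t|=O(N^{-1/2})\quad\text{for all }t.\tag{16}$$

*The denominators follow $\hat a_w$.* Let $\Sigma_t$ and $\kappa_t$ be the averages of $\zeta_j^2$ and $h_j\zeta_j$ with the weights $\delta_j\beta_{j+1}\cdots\beta_t$. Minkowski's inequality gives $|\sqrt{s_t^\pm}-\sqrt{\Sigma_t}|=\tilde O(\mathfrak h)$. For $t<N$ we have $\Sigma_t=0$, and for $t\ge N$ we have $\Sigma_t=G'^2(1-\beta_N\cdots\beta_t)$.

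Let $t\ge N$ lie in the window and put $u=\vartheta(\tau_t)-w$. By (S1), $\sum_{j=N}^t\delta_j$ equals $2cu+o(1)$ if $p=0$, and $(\varepsilon k/G)^2(u+o(1))$ if $p>0$. Consequently, throughout the window,
$$P_t=1/\hat a_w(\tau)+o(k)\qquad(\tau_t\le\tau\le\tau_{t+1}).\tag{17}$$

*The two denominators are nearly equal.* Consider a block of $\lceil\sqrt N\rceil$ consecutive steps $t\ge N$ in the window. On it, $s^\pm$ changes by $O(N^{-1/2})$. So $\lambda_tP_t$ is constant up to a factor $1+O(N^{-1/4})$. Sum the second equation of (15) over the block and use (16). This shows that $\bar\zeta_t$ has block average $\tilde O(N^{-1/4})$.

The same holds for $\zeta_t$. Indeed $(1-\alpha_t)\zeta_t=\bar\zeta_t-\alpha_t\bar\zeta_{t-1}$, and by (S2) $\alpha_t$ changes by $O(N^{-1/2})$ on the block.

The coefficients of $\zeta_j$ in $\kappa_t$ are $\tilde O(\mathfrak h/N)$. By (S2) their increments are $\tilde O(\mathfrak h/N^2)$, except at $t_0$. The window has $\tilde O(N)$ steps. Sum block by block, bounding the last block and the block containing $t_0$ trivially. This gives $\kappa_t=\tilde O(\mathfrak hN^{-1/4})$.

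Now $s_t^+-s_t^-=4\kappa_t$, $s_t^++s_t^-\ge2\Sigma_t$, and $|\kappa_t|\le\tilde O(\mathfrak h)\Sigma_t$. For $t\ge N$ in the window it follows that
$$\big(\sqrt{s_t^+}-\sqrt{s_t^-}\big)^2\le8\kappa_t^2/\Sigma_t=\tilde O(\mathfrak h^2N^{-1/4}).$$
Hence $\tilde P_t=\tilde O(\mathfrak hN^{-1/8})$ throughout the window.

*Velocity.* For $t\ge t_0$ we have $\bar h_t=(1-\pi)h_t+\tilde O(\mathfrak h/N)$. Also $\lambda_t/(\tau_{t+1}-\tau_t)=e^{\tau_t}(1+O(1/t))$. Insert these estimates and (17) into (15). The main term is $(1-\pi)(1+o(k))x_w'$. The remaining terms are $\tilde O(S_wN^{-1/8})=o(k^2S_w)$. This proves (13).

*Position.* Before the window, $q_w=x_w=0$. Integrating (13) proves (14) up to the end of the window. After the window, $h_t=0$ and $|g_t^\pm|=G'$. Both sequences $s_t^\pm$ are then monotone, so $\tilde P_t/P_t$ has bounded total variation. Also $\bar h_t$ decays geometrically. By (15),
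$$y_t-y_{t-1}=\frac{\tilde P_t}{P_t}(z_t-z_{t-1})+O(\lambda_t|\bar h_t|).$$
Summation by parts and (16) bound the displacement after the window by $O(N^{-1/2})=o(kS_w)$. ∎

### D.3 Compatibility with Convexity

Put $\mathcal N(\tau)=k^2S^2e^{-\tau}$. For $\sigma,\tau\in I$ define values and affine functions by
$$F(\tau)=J\mathcal N(\tau_T)-\int_\tau^{\tau_T}\langle h,q'\rangle,\qquad\Pi_\sigma(y)=F(\sigma)+\langle h(\sigma),y-q(\sigma)\rangle.$$

**Lemma D.2.** *We have $F=(J+o(1))\mathcal N$ and $F'=O(\mathcal N)$. For large $T$ and all $\sigma,\tau\in I$,*
$$\Pi_\sigma(0)<0,\qquad\Pi_\sigma(q(\tau))\le F(\tau).$$

**Proof.** At any time only $O(1/\Delta)$ coordinates of $h$ and $h'$ are nonzero. Their inner products with $x$ or $x'$ are Riemann sums of mesh $\Delta$.

If $p=0$, then $\langle h,x'\rangle=-((1-2\rho)J+o(1))\mathcal N$ and $\mathcal N'=-(1-2\rho)\mathcal N$. If $p>0$, then $\langle h,x'\rangle=-(J+o(1))\mathcal N$ and $\mathcal N'=-(1+o(1))\mathcal N$. Together with (13) and $\int_I\pi=o(1)$, this proves the claims about $F$.

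Write $v=\vartheta(\tau)-\vartheta(\sigma)$ and $\Gamma(v)=\int X(u)X(u+v)\,du$. By (14), $\langle h(\sigma),q(\tau)-x(\tau)\rangle=o(\mathcal N(\sigma))$. Therefore
$$\langle h(\sigma),q(\tau)\rangle=\mathcal N(\sigma)\Big[Q(v)+o(1)+\mathbf 1_{p>0}\,(1+o(1))\frac{\varepsilon\Gamma'(v)}{k(\sigma)}\Big].\tag{18}$$
To verify this, note that $\langle h(\sigma),x(\tau)\rangle$, $Q(v)$ and $\Gamma'(v)$ all vanish for $|v|>2M$. For $|v|\le2M$ and $p=0$, it is the convergence of Riemann sums. For $|v|\le2M$ and $p>0$, expand the summand $(1+kb)(X'+\rho kX)\,X(\cdot+v)$ in $k$. It has a bounded Lipschitz constant, so the Riemann error is $O(\Delta)=o(k)$. Also $S(\tau)/S(\sigma)=1+o(1)$ in this case.

Since $\Gamma'(0)=0$, (18) gives
$$\Pi_\sigma(0)=\mathcal N(\sigma)\big[J-Q(0)+o(1)\big]<0.\tag{19}$$

*Nearby times.* For $|v|\le1$, the ratio $\langle h'(\sigma),x'(\tau)\rangle/\mathcal N(\sigma)$ equals $e^{\rho v}B(v)+o(1)$ if $p=0$. If $p>0$, it equals $\varepsilon\int X'(u)X'(u+v)\,du+o(1)$. Both limits are positive on some interval $[-v_0,v_0]$; for $p=0$ take $v_0$ from Lemma C.1. By (13) and $\pi\le\bar\alpha$, we get $\langle h'(\sigma),q'(\tau)\rangle>0$ for $|v|\le v_0$. For such $v$, of either sign,
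$$F(\tau)-\Pi_\sigma(q(\tau))=\int_\sigma^\tau\!\!\int_\sigma^{\tau'}\langle h'(\sigma'),q'(\tau')\rangle\,d\sigma'\,d\tau'\ge0.$$

*Distant times, $p=0$.* For $|v|\ge v_0$, equations (18) and (19) and Lemma C.1 give
$$F(\tau)-\Pi_\sigma(q(\tau))=\mathcal N(\sigma)\big[\mathcal D(v)+o(1+e^{-(1-2\rho)v})\big]>0.$$

*Distant times, $p>0$.* The function $\Gamma$ is even, has a strict maximum at zero, and is log-concave by Lemma 1. So for $v>0$ we have $\Gamma'(v)\le0$, strictly if $\Gamma(v)>0$.

Let $v\ge v_0$. On the compact set of such $v$ where $Q(v)\ge(Q(0)-J)/2$, the supports of $X$ and $X(\cdot+v)$ overlap in an interval. There $\Gamma'\le-c_0$, so the last term of (18) tends to $-\infty$. Off that set, $Q(v)+J-Q(0)<-(Q(0)-J)/2$. In both cases (18) and (19) give $\Pi_\sigma(q(\tau))<0<F(\tau)$.

Finally let $v\le-v_0$. Then $\sigma-\tau\ge c_0/k$, and
$$\Pi_\sigma(q(\tau))=O(\mathcal N(\sigma)/k)=O\big(k^{-1}e^{-c_0/k}\big)\,\mathcal N(\tau)=o(F(\tau)).\qquad∎$$

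### D.4 The Objective

One more coordinate $\chi$ handles the steps before $t_0$ and removes ties. Prescribe its gradients as
$$g_t^\chi=\frac{\varsigma\sqrt{t_0}}{t_0+t}+\frac{\varsigma}{\sqrt{t_0}}\mathbf 1_{t<t_0}.$$
Then $\chi_t$ is strictly decreasing, with total displacement at most $C\sum_t\lambda_tg_t^\chi\le C\varsigma$. Fix $\varsigma>0$ so that this is at most $D/2$, and choose $\chi_0$ so that $\chi_T=0$. For $t_0\le t\le9t_0$, step $t$ has length at least $c_0/t$. Hence
$$\chi_{t_0-1}-\chi_{t-1}\ge c_0\min\{1,\tau_t-\tau_{t_0}\}\qquad(t\ge t_0).\tag{20}$$

Choose a differentiable convex $\psi$, strictly convex on $[0,\chi_0]$, with $\psi(0)=\psi'(0)=0$ and $\psi'(\chi_{t-1})=\varsigma\sqrt{t_0}/(t_0+t)$ for $t\le T$. This is possible because the prescribed slopes increase strictly with the position. Define
$$\Pi^{\rm in}(\chi)=2F(\tau_{t_0})+\frac{\varsigma}{\sqrt{t_0}}(\chi-\chi_{t_0-1}),$$
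$$\hat f(\theta)=\psi(\chi)+2G'\|z\|_1+\max\Big\{0,\ \Pi^{\rm in}(\chi),\ 2\max_{t_0\le t\le T}\Pi_{\tau_t}(y)\Big\}.$$

On $I$, both $F$ and $F'$ are $O(\mathcal N(\tau_{t_0}))=o(t_0^{-1/2})$. So (20) gives $\Pi^{\rm in}(0)<0$, and $\Pi^{\rm in}(\chi_{t-1})\le2F(\tau_t)$ for $t\ge t_0$. Lemmas D.1 and D.2 now give three facts.

- $\hat f\ge0$ and $\hat f(0)=0$.
- For $t<t_0$, the piece $\Pi^{\rm in}$ attains the maximum at $\theta_{t-1}$, with value at least $2F(\tau_{t_0})$.
- For $t_0\le t\le T$, the piece $2\Pi_{\tau_t}$ attains it, with value $2F(\tau_t)$.

Recall that $y=(\theta^++\theta^-)/2$ and $z=(\theta^+-\theta^-)/2$, and that $z_w=0$ before step $N_w$. It follows that each prescribed $g_t$ is a subgradient of $\hat f$ at $\theta_{t-1}$. Set
$$f(\theta)=\max\Big\{0,\ \max_{t\le T}\big[\hat f(\theta_{t-1})+\langle g_t,\theta-\theta_{t-1}\rangle\big]\Big\}.$$

Since $0\le f\le\hat f$, the origin minimizes $f$. All subgradients of $f$ have $\ell_\infty$ norm at most $G$. Also $\|\theta_0\|^2\le D^2/4+O(\log^{-2}T)$, so (A1) holds.

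The values $\chi_{t-1}$ are distinct and $\psi$ is strictly convex between them. So only the $t$-th plane is active at $\theta_{t-1}$. Thus $f$ is differentiable there with gradient $g_t$. By induction, Algorithm 1 run on $f$ produces exactly these iterates.

Finally, for every $t<T$,
$$f(\theta_t)\ge c_0\mathcal N(\tau_T)\ge\frac{c_0}{\sqrt T\log^3T}\exp\Big(2\rho\int_Ik^2\Big),$$
and
$$2\rho\int_Ik^2=\frac\rho{\rho_*}\big(1-\xi_0^{1-2p/3}+o(1)\big)\,\Xi(T).$$
Take $\rho$ close to $\rho_*$ and $\xi_0$ small. Since $\log\log T=o(\Xi(T))$, the theorem follows. ∎
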